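# How Many Predictors Does a Boosted Policy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted off-policy learning (London et al., 2023) builds a softmax policy from $T$ base predictors, and its analysis raises the possibility of excess risk that is exponentially small in $T$. We ask what rate any algorithm can attain without a weak learning assumption. The benchmark is the best ensemble of any size whose weights have $1$-norm at most $B\ge1$, and we take the worst case over bounded rewards and bounded base classes. With three or more actions, the optimal gap is $\Theta(\min\{1,B^2/T\})$. The lower bound holds for binary base classifiers, even if the ensemble may use arbitrary weights, action biases and temperature. Two actions behave differently. With real-valued predictors and a free action bias, the gap is $\Theta(B^2/(T\ln(T/B^2)))$ for $2B^2\le T\le e^B$. It remains at least of order $1/(BT)$ until $T$ is of order $e^{2B}/B$, and has collapsed to $\exp(-\Theta(T/B^2))$ once $T$ is a large multiple of $B^2e^{2B}$. If every predictor votes for one of the two actions, the exponential rate holds from $T$ of order $B^2$.

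## 1 INTRODUCTION

The number of predictors in a boosted ensemble determines how many rounds it takes to train and how much each decision costs. In regression, the trade-off between size and accuracy is well understood. An ensemble whose weights have $1$-norm $B$ can be replaced by $T$ predictors at a cost of order $B^2/T$ in squared error, and in general no better (Barron, 1993; Shalev-Shwartz et al., 2010).

London et al. (2023) brought boosting to learning from logged bandit feedback. Their algorithm, BOPL, passes an ensemble through a softmax and optimizes the estimated reward of the resulting policy. Using the smoothness of the softmax, they bound the excess empirical risk by a quantity that decays exponentially while the ensemble weights stay away from zero. However, their proof also bounds the sum of the squared weights, so this condition cannot persist indefinitely. They also leave unquantified the approximation gap incurred by using only $T$ predictors. This gap limits every improvement of their algorithm that outputs such an ensemble.

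The answer for regression does not settle the matter. A small ensemble need not approximate the scores of a large one, or even its action probabilities. It only has to earn as much reward. It may rescale its weights or act deterministically, and its errors in different contexts may cancel.

In this paper, we prove lower and upper bounds on the worst-case approximation gap, relative to ensembles of norm $B$. With three or more actions, none of this freedom helps by more than a constant factor, and exponential convergence is impossible. The obstruction is that a small ensemble must react to correlations between the scores of two actions, and can only react in one direction.

With two actions, the obstruction disappears. If an action bias is available, the rate $B^2/T$ can be improved by a logarithmic factor, and for real-valued predictors this is optimal up to $T=e^B$. The gap then has a *cutoff*. For large $B$, increasing $T$ by a factor of $O(B^3)$ takes it from at least order $e^{-2B}$ to $\exp(-\Omega(e^{2B}))$. Finally, if each predictor votes for one of the two actions, there is no polynomial phase, because the softmax policy is then exactly a mixture of mostly small majority votes and the uniform policy.

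## 2 RELATED WORK

The standard way to shrink an ensemble is to sample its members. The idea is due to Maurey (Pisier, 1981), and was applied to neural networks by Barron (1993) and to voting classifiers by Schapire et al. (1998). Combined with smoothness, it gives a gap of order $B^2/T$, which is the best previous bound we know for arbitrary base classes. Faster rates are available for base classes of small metric entropy (Makovoz, 1996). Lower bounds are known for squared and absolute error (Shalev-Shwartz et al., 2010) and for approximation in norm (Mirrokni et al., 2017). Those objectives penalize every deviation from the target scores. Expected reward does not, and our two-action results show that the difference changes the rate.

The difficulty of optimizing a softmax policy's reward has been studied by Chen et al. (2019) and Aouali and Sakhi (2025). Our lower bounds are of a different kind, since they apply to the globally best ensemble of a given size, chosen with full knowledge of the rewards.

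Our upper bounds are related to *Bernoulli factories* (Keane and O'Brien, 1994), which can simulate analytic functions of a coin's bias using a number of flips with exponential tails (Nacu and Peres, 2005). Dughmi et al. (2017) give a factory for the softmax. A factory may process its samples arbitrarily, whereas an ensemble must add them, and this restriction drives our polynomial lower bounds. Seita et al. (2017) approximately absorb sampling noise into a logistic threshold. Our majority representation is a discrete analog of the fact that the logistic distribution is a Gaussian scale mixture (Andrews and Mallows, 1974). The construction behind the cutoff borrows the power series estimator of an exponential (Bhanot and Kennedy, 1985) and the passage from Fourier integrals to threshold units (Barron, 1993).

The three-action obstruction is a form of the similarity effect in choice theory, often called the *red bus/blue bus* problem (Debreu, 1960). It is akin to the inequalities of Block and Marschak (1960) for random utility models. Measuring the correlation of monotone functions through their common pivotal coordinates is also a familiar idea (Talagrand, 1996). What we add is an inequality that ties the strength of the effect to the ensemble size.

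## 3 PRELIMINARIES

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a set of $K$ actions. An *instance* consists of a context distribution, a mean reward function $r:\mathcal X\times\mathcal A\to[0,1]$, and a class $\mathcal F$ of predictors $f:\mathcal X\times\mathcal A\to[-1,1]$. The *risk* of a policy is
$$R(\pi)=-\mathbb E_x\sum_a\pi(a\mid x)\,r(x,a).$$
Throughout, $B\ge1$ is real and $T\ge1$ is an integer. The symbols $c$ and $C$ denote positive universal constants, which may differ between occurrences.

### 3.1 Softmax Ensemble Policies

A score function $F$ defines the policy $\pi_F(a\mid x)\propto\exp F(x,a)$. Let $\Pi_T$ contain the policies with scores
$$F(x,a)=b_a+\sum_{t=1}^T\alpha_tf_t(x,a),\qquad f_t\in\mathcal F,\quad \alpha_t,b_a\in\mathbb R.$$
This is the class of London et al., enlarged by the *action biases* $b_a$. The biases only strengthen our lower bounds. With two actions, they amount to one extra predictor that depends on the action alone.

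Since the weights are unrestricted, $\Pi_T$ covers every temperature. Argmax policies with uniform tie-breaking are pointwise limits of its members, so including them does not change the infimum of the risk.

Let $\Pi^B$ contain the policies with scores $\sum_j\alpha_jf_j$, where the sum has any finite length and $\sum_j|\alpha_j|\le B$. This norm is also the one that governs the generalization bound of London et al.

### 3.2 The Approximation Gap

We study
$$\Gamma_K(T,B)=\sup_{\text{instances}}\Big[\inf_{\pi\in\Pi_T}R(\pi)-\inf_{\pi\in\Pi^B}R(\pi)\Big].$$
A lower bound on $\Gamma_K$ applies to every algorithm that returns a size-$T$ ensemble, regardless of its data and running time. Since risk is linear in the policy, it also applies to mixtures of such policies.

For $K=2$, we call $f$ a *voter* if $f(x,\cdot)\in\{(1,-1),(-1,1)\}$ for every $x$. We write $\Gamma_2^{\rm vote}$ for the supremum over instances whose predictors are all voters.

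## 4 BOUNDS ON THE APPROXIMATION GAP

We now state the results and describe the ideas behind them. Complete proofs are in the appendices.

### 4.1 Three or More Actions

**Theorem 1.** *For every $K\ge3$,*
$$c\min\{1,B^2/T\}\ \le\ \Gamma_K(T,B)\ \le\ \min\{1,B^2/(2T)\}.$$
*The lower bound holds with a base class of $O(T+B^2)$ classifiers taking values in $\{\pm1\}$.*

The upper bound is Maurey's argument. For the lower bound, we use contexts in which each predictor gives random scores to actions 2 and 3, with means $\mu$ and $\nu$ and mean product $\rho$. Let $Q$ be the probability of choosing action 1. A very large ensemble with equal weights sees only the means, so its $Q$ is essentially independent of $\rho$. In contrast, we prove that every size-$T$ ensemble satisfies
$$\Big|\frac{\partial^2Q}{\partial\mu\,\partial\nu}\Big|\le32\,T\,\frac{\partial Q}{\partial\rho}.\tag{1}$$
For the large ensemble, the left side is of order $B^2$ near the origin. A small ensemble must therefore either lose the interaction between $\mu$ and $\nu$, or increase $Q$ with $\rho$ at a rate of order $B^2/T$. A single reward function penalizes both.

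### 4.2 Two Actions

**Theorem 2.** *With two actions and predictors valued in $[-1,1]$:*

*(a) If $T\ge2B^2$, then*
$$\Gamma_2(T,B)\le\frac{CB^2}{T\ln(T/B^2)}.$$
*If also $T\le e^B$, this bound is tight up to a universal constant.*

*(b) If $T\le ce^{2B}/B$, then $\Gamma_2(T,B)\ge c/(BT)$.*

*(c) If $T\ge CB^2e^{2B}$, then $e^{-CT/B^2}\le\Gamma_2(T,B)\le e^{-cT/B^2}$.*

A two-action softmax compares half the score difference, $z$, with a random logistic threshold, $\theta$. Sampling predictors adds noise to $z$, and the noise level depends on the context. The gain in (a) comes from occasionally using *fewer* predictors, mostly when $\theta$ is far from zero. This spreads the effect of the noise over a wider range of scores.

The cutoff comes from the thresholds with $|\theta|>B+1$. They have probability of order $e^{-2B}$, and their contributions cancel because $|z|\le B$. That probability can instead be spent on ensembles that correct the sampling error. We construct a correction of total mass $O(B^2/T)$ that removes all but an exponentially small part of the error. Once it fits in the available probability, the gap collapses. Part (b) shows that no construction collapses much earlier.

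### 4.3 Two Actions with Voters

**Theorem 3.** *With two actions and voters,*
$$e^{-C(1+T/B^2)}\ \le\ \Gamma_2^{\rm vote}(T,B)\ \le\ 3\cdot2^{-T/(2B^2)}.$$
*The upper bound needs no action bias. It uses only the uniform policy and unweighted majorities of voters and their negations.*

The table gives the worst-case ensemble size needed for a gap of $\epsilon$, when $\epsilon$ is below a small constant.

| Setting | Range of $\epsilon$ | Size |
|---|---|---|
| $K\ge3$ | all | $\Theta(B^2/\epsilon)$ |
| $K=2$, real-valued | $\epsilon\ge e^{-B/2}$ | $\Theta\big(B^2/(\epsilon\ln(1/\epsilon))\big)$ |
| $K=2$, real-valued | $\exp(-e^{2B})\le\epsilon\le ce^{-2B}$ | between $ce^{2B}/B$ and $CB^2e^{2B}$ |
| $K=2$, real-valued | $\epsilon\le\exp(-e^{2B})$ | $\Theta(B^2\ln(1/\epsilon))$ |
| $K=2$, voters | all | $\Theta(B^2\ln(1/\epsilon))$ |

Each upper bound is proved by randomly compressing a given ensemble so that the expected action probabilities are nearly preserved in every context. The compression never looks at the rewards. The upper bounds therefore also hold for the inverse propensity estimate that BOPL optimizes, after multiplication by $\frac1n\sum_i|r_i|/p_i$, where $r_i$ and $p_i$ are the logged rewards and propensities.

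## 5 CONCLUSIONS AND FUTURE WORK

Against norm-$B$ ensembles and in the worst case, the rate that smoothness provides is optimal with three or more actions. With two actions it can be beaten, and exponential convergence sets in after about $B^2$ voters, or after $B^{O(1)}e^{2B}$ real-valued predictors and a bias.

Several questions remain. We locate the cutoff only within a factor of $O(B^3)$. The polynomial lower bounds for two actions use real-valued predictors, and we do not know whether they hold for $\{\pm1\}$-valued classifiers that can give both actions the same score. Our upper bounds compress an existing ensemble, and make no claim about the rate of BOPL's greedy search. Finally, inequality (1) uses the fact that a predictor has the same weight for every action, so action-specific weights may offer a way around Theorem 1.

## A REDUCTIONS

This appendix reduces both sides of the problem to statements about i.i.d. random vectors.

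### A.1 Sampling an Ensemble

Let $F=\sum_j\alpha_jf_j$ with $\sum_j|\alpha_j|\le B$. Define a random predictor $\xi$ that equals $\operatorname{sgn}(\alpha_j)f_j$ with probability $|\alpha_j|/B$, and split any remaining probability equally between $f_1$ and $-f_1$. Then $F=B\,\mathbb E\xi$. Signs can be absorbed into weights, so any linear combination of $T$ copies of $\xi$ is a size-$T$ ensemble.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in $[-1,1]^K$. Let $\pi$ be the softmax of $B\,\mathbb E\xi_1$, and $\hat\pi$ the softmax of $\frac Bn\sum_t\xi_t$. Then $\mathbb E\hat\pi(a)\ge e^{-B^2/(2n)}\pi(a)$ for every $a$.*

*Proof.* Let $\Delta=\frac Bn\sum_t(\xi_t-\mathbb E\xi_t)$. Hoeffding's lemma gives $\mathbb Ee^{\Delta(a)}\le e^{B^2/(2n)}$. By Jensen's inequality,
$$\mathbb E\ln\frac{\hat\pi(a)}{\pi(a)}=-\mathbb E\ln\sum_{a'}\pi(a')e^{\Delta(a')}\ge-\frac{B^2}{2n}.$$
A second application of Jensen's inequality finishes the proof. ∎

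Since rewards lie in $[0,1]$, this proves the upper bound of Theorem 1 for every $K\ge2$.

### A.2 Constructing Hard Instances

Fix a set of actions $\mathcal A_1$ and a parametrized family of distributions $D$ on $[-1,1]^K$. Given weights and biases $(\alpha,b)$, let $Q(D)$ be the expected probability that the softmax of $b+\sum_{t\le T}\alpha_t\xi_t$ assigns to $\mathcal A_1$, where the $\xi_t$ are i.i.d. from $D$. We call $Q$ the *response* of $(\alpha,b)$. The *ideal response* $Q^\star(D)$ is the probability that the softmax of $B\,\mathbb E_D\xi$ assigns to $\mathcal A_1$.

**Lemma 2.** *Let $m$ be a signed measure on the family, with total variation $\|m\|$. Suppose that $\int(Q-Q^\star)\,dm\ge\gamma>0$ for every response $Q$. Then, for every $N\ge T$, some instance with $N$ predictors has gap at least $\gamma/\|m\|-B^2/(2N)$. Its predictors take values in the supports of the distributions $D$. In particular, $\Gamma_K(T,B)\ge\gamma/\|m\|$.*

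*Proof.* Draw $D$ from $|m|/\|m\|$, then draw $\xi_1,\dots,\xi_N$ i.i.d. from $D$. The context is $x=(D,\xi_1,\dots,\xi_N)$, and the predictors are $f_j(x,\cdot)=\xi_j$. The reward is $\mathbf 1\{a\notin\mathcal A_1\}$ where $m$ is positive, and $\mathbf 1\{a\in\mathcal A_1\}$ where it is negative.

A size-$T$ ensemble uses at most $T$ distinct predictors. After merging repeats, its risk is $R_0+\int Q\,dm/\|m\|$ for some response $Q$, where $R_0$ does not depend on the policy. By Lemma 1, applied conditionally on $D$, the ensemble $\frac BN\sum_jf_j$ has risk at most $R_0+\int Q^\star dm/\|m\|+B^2/(2N)$. Subtracting gives the first claim, and letting $N\to\infty$ gives the last. ∎

A softmax is the distribution of the argmax after independent Gumbel variables are added to the scores. These variables can be absorbed into the biases. Every response is therefore an average of responses of *hard* (argmax) rules, with continuously distributed biases. It suffices to prove affine inequalities for hard rules, for almost every bias.

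### A.3 Notation for Two Actions

When $K=2$, we identify a predictor with $(f(x,1)-f(x,2))/2\in[-1,1]$, and a scalar $\xi$ with the vector $(\xi,-\xi)$. We describe a policy by its *output*, $\pi(1\mid x)-\pi(2\mid x)$.

At a fixed context, the ensemble of Appendix A.1 has output $\tanh(B\mu)$, where $\mu=\mathbb E\xi$. A hard rule has output $\operatorname{sgn}(b+\sum_t\alpha_t\xi_t)$, and the uniform policy has output $0$. Suppose that a random rule of size at most $T$ has expected output within $\epsilon$ of $\tanh(B\mu)$ at every context. Its expected risk then exceeds that of the original ensemble by at most $\epsilon/2$, so some realization does at least as well.

Let $p(\theta)=\frac12\operatorname{sech}^2\theta$, which is a probability density. For integrable $q$, define
$$\psi_q(z)=\int\operatorname{sgn}(z-\theta)\,q(\theta)\,d\theta.$$
Then $\psi_p=\tanh$, $\psi_q'=2q$ and $|\psi_q|\le\|q\|_1$. Finally, fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

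## B PROOF OF THEOREM 1

It remains to prove the lower bound. First let $K=3$ and $\mathcal A_1=\{1\}$. For $\mu,\nu,\rho\in[-\frac14,\frac14]$, let $\xi=(w,u,v)\in\{\pm1\}^3$, where $w$ is an independent fair sign and
$$\Pr(u,v)=\tfrac14(1+\mu u+\nu v+\rho uv)\ge\tfrac1{16}.$$

**Lemma 3.** *Every response $Q(\mu,\nu,\rho)$ satisfies (1). In particular, $\partial_\rho Q\ge0$.*

*Proof.* Inequality (1) is preserved by averaging, so we may take a hard rule and condition on $w_1,\dots,w_T$. Then $Q=\mathbb E[g(u)h(v)]$, where
$$g(u)=\mathbf 1\Big\{\sum_t\alpha_tu_t<\theta\Big\},\qquad h(v)=\mathbf 1\Big\{\sum_t\alpha_tv_t<\theta'\Big\}$$
for some $\theta,\theta'$. Give each coordinate its own parameters $(\mu_j,\nu_j,\rho_j)$. Since $Q$ is affine in each triple,
$$\partial_\rho Q=\sum_j\partial_{\rho_j}Q,\qquad \partial_\mu\partial_\nu Q=\sum_{j\ne k}\partial_{\mu_j}\partial_{\nu_k}Q.$$

Let $\nabla_jg=\frac12(g|_{u_j=1}-g|_{u_j=-1})$, and define $\nabla_jh$ likewise. Both take values in $\{0,-\frac12\operatorname{sgn}\alpha_j\}$. Hence
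$$I_j:=\partial_{\rho_j}Q=\mathbb E[\nabla_jg\,\nabla_jh]=\tfrac14\Pr\{\nabla_jg\ne0,\ \nabla_jh\ne0\}\ge0.$$

Fix $j\ne k$ and condition on all other coordinates, so that $g$ and $h$ become functions of two signs each. Let $E$ be the event that both are nonconstant. The conditional value of $\partial_{\mu_j}\partial_{\nu_k}Q$ is
$$\Big(\tfrac14\sum_{u_j,u_k}u_j\,g\Big)\Big(\tfrac14\sum_{v_j,v_k}v_k\,h\Big).$$
Each factor has magnitude at most $\frac12$, and the product vanishes outside $E$. Thus $|\partial_{\mu_j}\partial_{\nu_k}Q|\le\Pr(E)/4$.

Write $\{j,k\}=\{\ell,\ell'\}$ with $|\alpha_\ell|\ge|\alpha_{\ell'}|$. A nonconstant threshold function of these two signs must depend on coordinate $\ell$. Indeed, the linear form takes the ordered values
$$-|\alpha_\ell|-|\alpha_{\ell'}|\ \le\ -|\alpha_\ell|+|\alpha_{\ell'}|\ \le\ |\alpha_\ell|-|\alpha_{\ell'}|\ \le\ |\alpha_\ell|+|\alpha_{\ell'}|.$$
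A monotone function that agrees on the first and third, and on the second and fourth, is constant on all four.

So, on $E$, some value of $u_{\ell'}$ makes $\nabla_\ell g\ne0$, and some value of $v_{\ell'}$ makes $\nabla_\ell h\ne0$. This pair of values has probability at least $1/16$, which gives $I_\ell\ge\Pr(E)/64$. Therefore
$$|\partial_{\mu_j}\partial_{\nu_k}Q|\le16(I_j+I_k).$$
Summing over ordered pairs proves (1). ∎

Let $s=1/(4B)$. With $\mu,\nu$ uniform on $[-s,s]$ and $\rho$ uniform on $[-\frac14,\frac14]$, all independent, define
$$\begin{aligned}
A(Q)&=\mathbb E\big[Q(\mu,\nu,\tfrac14)-Q(\mu,\nu,-\tfrac14)\big],\\
M(Q)&=\mathbb E\big[Q(s,s,\rho)-Q(s,-s,\rho)-Q(-s,s,\rho)+Q(-s,-s,\rho)\big].
\end{aligned}$$
Integrating (1) over this box gives $\frac12|M(Q)|\le32T(2s)^2A(Q)$, that is, $|M(Q)|\le16(T/B^2)A(Q)$. With $\kappa=\min\{1,B^2/(16T)\}$, every response therefore satisfies
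$$A(Q)-\kappa M(Q)\ge0.$$

The ideal response is $Q^\star=(1+e^{B\mu}+e^{B\nu})^{-1}$. It has $A(Q^\star)=0$ and
$$M(Q^\star)=\int_{-1/4}^{1/4}\int_{-1/4}^{1/4}\frac{2e^{y+z}}{(1+e^y+e^z)^3}\,dy\,dz\ge c.$$
The functional $A-\kappa M$ is a signed measure of total variation at most $6$. Lemma 2 gives a gap of at least $c\kappa/6-B^2/(2N)$. For a suitable $N=O(T+B^2)$, this is at least $c\kappa/12$.

For $K>3$, split the actions into three groups whose sizes $n_1,n_2,n_3$ differ by at most one. Give the groups the scores $w,u,v$, and let $\mathcal A_1$ be the first group. The group probabilities of any ensemble form a three-action softmax with biases, so Lemma 3 still applies. The integrand in $M(Q^\star)$ becomes
$$\frac{2n_1n_2n_3e^{y+z}}{(n_1+n_2e^y+n_3e^z)^3},$$
which is still bounded below by a universal constant. ∎

## C PROOF OF THEOREM 3

### C.1 The Softmax as a Mixture of Majorities

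For i.i.d. signs with mean $\mu$, let $M_k(\mu)=\mathbb E\operatorname{sgn}(\xi_1+\dots+\xi_{2k+1})$.

**Lemma 4.** *There are weights $w_k\ge0$, depending only on $B$, such that*
$$\tanh(B\mu)=\sum_{k\ge0}w_kM_k(\mu)\qquad\text{for all }\mu\in[-1,1].$$
*They sum to $\tanh B$. If $T\ge B^2$, then $\sum_{2k+1>T}w_k\le5\cdot2^{-T/(2B^2)}$.*

*Proof.* The derivative of $M_k$ is the expected number of pivotal voters, so
$$M_k'(\mu)=c_k(1-\mu^2)^k,\qquad c_k=(2k+1)\binom{2k}{k}4^{-k}\ge\sqrt{k+1}.$$
Put $y=1-\mu^2$ and $t_j=B^2/((j-\frac12)\pi)^2$. The product formula for $\cosh$ gives
$$B\operatorname{sech}^2(B\mu)=B\prod_{j\ge1}(1+t_j-t_jy)^{-2}=\sum_{k\ge0}a_ky^k.$$
The product converges locally uniformly for $|y|<1+\pi^2/(4B^2)$, and each factor has nonnegative Taylor coefficients. Hence $a_k\ge0$. Setting $w_k=a_k/c_k$ and integrating from $0$ to $\mu$ proves the identity. Taking $\mu=1$ gives the sum of the weights.

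At $y=1+B^{-2}$, the series equals $B/\cos^21\le3.5B$. Since $2k+1>T$ implies $k\ge T/2$,
$$\sum_{2k+1>T}w_k\le\frac{3.5B}{\sqrt{T/2}}\,(1+B^{-2})^{-T/2}\le5\cdot2^{-T/(2B^2)}.\qquad∎$$

For each $k$ with $2k+1\le T$, use the majority of $2k+1$ sampled voters with probability $w_k$. With the remaining probability, use the uniform policy. By Appendix A.3, this proves the upper bound for $T\ge B^2$. For $T<B^2$, the stated bound exceeds $1$.

### C.2 Lower Bound

Let $\mathcal Q$ be the set of polynomials
$$q(\mu)=\sum_{\xi\in\{\pm1\}^T}P(\xi)\prod_t\frac{1+\xi_t\mu}2,\qquad P:\{\pm1\}^T\to[-1,1].$$
It is compact and convex, and contains the expected output of every rule on $T$ i.i.d. voters. For complex $\mu$,
$$|q(\mu)|\le\Big(\frac{|1+\mu|+|1-\mu|}2\Big)^T\le(1+|\mu|^2)^{T/2}.$$

Suppose that $q\in\mathcal Q$ is within $\epsilon$ of $\tanh(B\mu)$ on $[-1,1]$, and consider the entire function
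$$H(z)=q(z/B)\cosh z-\sinh z.$$
It satisfies $|H|\le2\epsilon$ on $[-1,1]$ and $|H|\le e^{2+2T/B^2}$ on $|z|\le2$, while $|H(i\pi/2)|=1$.

Let $\omega\in(0,1)$ be the harmonic measure of the slit $[-1,1]$ in $\{|z|<2\}\setminus[-1,1]$, seen from $i\pi/2$. This is a universal constant. Since $\ln|H|$ is subharmonic,
$$0\le\omega\ln(2\epsilon)+(1-\omega)(2+2T/B^2).$$
Thus $\tanh(B\,\cdot)$ has uniform distance at least $\epsilon_0=e^{-C(1+T/B^2)}$ from $\mathcal Q$. By Hahn–Banach separation, some signed measure $m$ on $[-1,1]$ with $\|m\|=1$ satisfies $\int(q-\tanh(B\,\cdot))\,dm\ge\epsilon_0$ for every $q\in\mathcal Q$. Responses have the form $(1+q)/2$, so Lemma 2 gives $\Gamma_2^{\rm vote}\ge\epsilon_0/2$. ∎

## D PROOF OF THEOREM 2

### D.1 Lower Bounds

The lower bound in (c) follows from Theorem 3. The other two follow from the next lemma.

**Lemma 5.** *There is a universal $c_1>0$ such that, for every $W\in[1,B]$,*
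$$\Gamma_2(T,B)\ge\frac{c_1}W\min\Big\{1,\frac{(B-W)^2}T\Big\}-\frac12e^{-2W}.$$

*Proof.* For $|z|\le W$, consider the constant $\xi=z/B$ and its noisy version $\xi=z/B+(1-W/B)\sigma$, where $\sigma$ is a fair sign. Both lie in $[-1,1]$. Let $Q_0(z)$ and $Q_1(z)$ be the respective responses, with $\mathcal A_1=\{1\}$. The ideal response is $(1+\tanh z)/2$ in both cases.

Let $\varphi(z)=W^{-1}\ln\cosh z$ for $|z|\le W$, and $\varphi(z)=4$ otherwise. Note that $0\le\varphi\le1$ on $[-W,W]$. The signed measure $d\varphi$, including its atoms at $\pm W$, has total variation $8$. Define
$$A=\int(Q_0-Q_1)\,d\varphi,\qquad M=Q_0(1)-Q_0(-1),\qquad U=1-Q_0(W)+Q_0(-W),$$
and let $\kappa=\min\{1,(B-W)^2/T\}/(144W)$. We claim that every response satisfies
$$A-\kappa M+9U\ge0.\tag{2}$$

Take a hard rule, and let $s=\sum_t\alpha_t$. If $s>0$, put $\theta=-bB/s$. We ignore the finitely many biases that produce ties at $z=\pm1$ or $z=\pm W$.

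If $s\le0$, or if $s>0$ and $|\theta|>W$, then $U\ge1$. In this case (2) follows from $A\ge-8$ and $\kappa M\le1$.

Otherwise, $U=0$ and $M=\mathbf 1\{|\theta|<1\}$. We have $Q_0(z)=\mathbf 1\{z>\theta\}$ and $Q_1(z)=\Pr\{z>\theta+Z\}$, where
$$Z=-\frac{B-W}s\sum_t\alpha_t\sigma_t,\qquad \mathbb EZ^2\ge\frac{(B-W)^2}T$$
by the Cauchy–Schwarz inequality. Since $Z$ is symmetric,
$$A=\mathbb E\varphi(\theta+Z)-\varphi(\theta)=\mathbb E\Big[\frac{\varphi(\theta+Z)+\varphi(\theta-Z)}2-\varphi(\theta)\Big].$$
If either of $\theta\pm Z$ lies outside $[-W,W]$, the bracket is at least $1$. If both lie inside, it equals
$$\frac1{2W}\ln\Big(1+\frac{\sinh^2Z}{\cosh^2\theta}\Big).$$
The bracket is therefore nonnegative, and is at least $\min\{1,Z^2\}/(6W)$ when $|\theta|<1$.

Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $\Pr\{Z^2\ge\frac12\mathbb EZ^2\}\ge\frac1{12}$. Hence $\mathbb E\min\{1,Z^2\}\ge\min\{1,\mathbb EZ^2\}/24$. This yields $A\ge\kappa M$ and proves (2).

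For the ideal response, the left side of (2) is
$$-\kappa\tanh1+9(1-\tanh W)\le-\kappa\tanh1+18e^{-2W}.$$
The linear part of (2) has total variation at most $16+2+18=36$. Lemma 2 now gives the claim whenever its right side is positive. Otherwise the claim holds because $\Gamma_2\ge0$. ∎

**Part (b).** For $B\ge2$, take $W=B-1$. Then $\Gamma_2\ge c_1/(BT)-\frac12e^{2-2B}$, which is at least $c_1/(2BT)$ when $T\le c_1e^{2B-2}/B$. For $B<2$, the range of $T$ is empty if $c$ is small enough.

**Part (a).** Let $d=B^2/T\le\frac12$. Choose $C_0\ge1$ with $(C_0+1)e^{-2C_0}\le c_1/16$, and take $W=\frac23\ln(1/d)+C_0$. If $B\ge12C_0$ and $T\le e^B$, then $W\le3B/4$. Using $Wd^{1/3}\le C_0+1$, we get
$$\Gamma_2\ge\frac{c_1d}{16W}-\frac12d^{4/3}e^{-2C_0}\ge\frac{c_1d}{32W}\ge\frac{cd}{\ln(1/d)}.$$
If $B<12C_0$, then $T$ is bounded, and Theorem 3 bounds $\Gamma_2$ below by a constant.

### D.2 The Logarithmic Improvement

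Let $d=B^2/T$. We may assume that $d$ is below a small constant, since Lemma 1 covers the remaining range.

Fix a context, and let $z=B\mu$, $v=\operatorname{Var}\xi\le1$ and $F_n=\frac Bn\sum_{t\le n}\xi_t$. With $\delta=B^2/n$, the variable $F_n-z$ has mean zero and variance $\delta v$. Its third moment has magnitude at most $2\delta^2$, and its fourth moment is at most $7\delta^2$. Taylor's theorem gives
$$\mathbb E\psi_q(F_n)=\psi_q(z)+\delta v\,q'(z)+O\big(\delta^2(\|q''\|_\infty+\|q'''\|_\infty)\big).\tag{3}$$

Let $T'=\lceil B\sqrt T\rceil\le T$ and $d'=B^2/T'\in[\frac12\sqrt d,\sqrt d]$. Put $W=\frac14\ln(1/(8\sqrt d))\ge1$ and $\chi_W(\theta)=\chi(\theta/W)$. Split $p=q_1+q_2$, where
$$q_2=\frac d{d'-d}\,\chi_W\,(1-p).$$
On the support of $\chi_W$, we have $p\ge\frac12e^{-4W}=4\sqrt d\ge d/(d'-d)$. Therefore $0\le q_2\le p$.

Draw $\theta$ from $p$. With probability $q_2(\theta)/p(\theta)$, use the rule $\operatorname{sgn}(F_{T'}-\theta)$. Otherwise, use $\operatorname{sgn}(F_T-\theta)$. The expected output is $\mathbb E\psi_{q_1}(F_T)+\mathbb E\psi_{q_2}(F_{T'})$. The derivatives in the remainder of (3) are $O(1)$ for $q_1$ and $O(\sqrt d)$ for $q_2$, so the expected output equals
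$$\tanh z+v\,\frac{\partial}{\partial z}\big(dq_1+d'q_2\big)(z)+O(d^{3/2}).$$
By construction, $dq_1+d'q_2=d\,[\chi_W+(1-\chi_W)p]$. Its derivative is
$$d\,[\chi_W'(1-p)+(1-\chi_W)p']=O(d/W),$$
because $|p'(\theta)|\le4e^{-2|\theta|}$. The error is thus $O(d/\ln(1/d))$ at every context, which proves the upper bound in (a).

### D.3 The Cutoff

Assume that $T\ge CB^2e^{2B}$ for a large constant $C$. In this section, let $n=T/4$ and $d=B^2/n$.

We use the Carlson–Beurling inequality in the following form. If $G$ is smooth and compactly supported, then $G(y)=\int e^{isy}k(s)\,ds$ for a Schwartz function $k$ with
$$\|k\|_1\le C\big(\|G\|_2\|G'\|_2\big)^{1/2}.\tag{4}$$

**Step 1: frequency bands.** The Fourier transform of $p$ is $\hat p(t)=(\pi t/2)/\sinh(\pi t/2)$. Both $\hat p$ and its derivative are $O(e^{-|t|})$. Define real even functions $p_\lambda$, for $\lambda=1,2,4,\dots$, by
$$\hat p_1=\chi\hat p,\qquad \hat p_\lambda(t)=\big(\chi(t/\lambda)-\chi(2t/\lambda)\big)\hat p(t)\quad(\lambda\ge2).$$
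For $\lambda\ge2$, the transform is supported on $\lambda/2\le|t|\le2\lambda$. By (4), $\|p_\lambda\|_1\le Ce^{-\lambda/2}$ for all $\lambda$, and so $p=\sum_\lambda p_\lambda$ in $L^1$. Fourier inversion gives
$$\psi_{p_\lambda}(z)=\frac2\pi\int_0^{2\lambda}\hat p_\lambda(t)\,\frac{\sin tz}t\,dt.\tag{5}$$

**Step 2: exact correction within a band.** Let $N$ be Poisson with mean $n$, and let $F=\frac Bn\sum_{j\le N}\xi_j$. At any context,
$$\mathbb Ee^{itF}=\exp\big(itB\mu-\mathbb EG(t\xi)\big),\qquad G(y)=n\big(1+iBy/n-e^{iBy/n}\big).$$
We have $|G(y)|\le dy^2/2$ and $|G'(y)|\le d|y|$. Applying (4) to $G(y)\chi(y/(2\lambda))$ yields a function $k_\lambda$ with
$$G(y)=\int e^{isy}k_\lambda(s)\,ds\quad\text{for }|y|\le2\lambda,\qquad \|k_\lambda\|_1\le C_1d\lambda^2,$$
where $C_1$ is universal. The function $k_\lambda$ is real because $G(-y)=\overline{G(y)}$, and it does not depend on the context.

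For $|t|\le2\lambda$, write $e^{itB\mu}=\mathbb Ee^{itF}\cdot\exp(\mathbb EG(t\xi))$ and expand the last factor as a power series. Since $|\xi|\le1$, we may substitute the formula for $G$. With fresh independent copies $\xi_j'$, this gives
$$e^{itB\mu}=\sum_{\ell\ge0}\frac1{\ell!}\int_{\mathbb R^\ell}\mathbb E\exp\Big(it\Big(F+\sum_{j\le\ell}s_j\xi_j'\Big)\Big)\prod_{j\le\ell}k_\lambda(s_j)\,ds.$$
Take imaginary parts and integrate as in (5). The interchange is valid because $|\sin(tz)/t|\le|z|$, and both $F$ and $|k_\lambda|$ have finite first moments. We obtain
$$\psi_{p_\lambda}(B\mu)=\mathbb E\psi_{p_\lambda}(F)+\sum_{\ell\ge1}\frac1{\ell!}\int_{\mathbb R^\ell}\mathbb E\psi_{p_\lambda}\Big(F+\sum_{j\le\ell}s_j\xi_j'\Big)\prod_{j\le\ell}k_\lambda(s_j)\,ds.\tag{6}$$

**Step 3: the mass of the correction.** Let $\Lambda$ be the largest power of two with $eC_1d\Lambda\le\frac14$. Since $d$ is small, $\Lambda\ge\max\{1,c/d\}$. Summing (6) over $\lambda\le\Lambda$ gives
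$$\tanh(B\mu)=\mathbb E\tanh F+\int\mathbb E\operatorname{sgn}\Big(F+\sum_{j\le\ell}s_j\xi_j'-\theta\Big)\,dm(\ell,s,\theta)+O(e^{-\Lambda}).\tag{7}$$
Here $m$ is the signed measure on triples with $\ell\ge1$ whose density is
$$\frac1{\ell!}\sum_{\lambda\le\Lambda}p_\lambda(\theta)\prod_{j\le\ell}k_\lambda(s_j).$$
For $\lambda\le\Lambda$, we have $eC_1d\lambda^2\le\lambda/4$. Hence, for a universal $C_2$,
$$\|m\|\le\sum_{\lambda\le\Lambda}Ce^{-\lambda/2}\big(e^{C_1d\lambda^2}-1\big)\le Cd\sum_\lambda\lambda^2e^{-\lambda/4}\le C_2d.$$
Similarly, the inequality $\sum_{\ell>T/2}a^\ell/\ell!\le e^{-T/2}e^{ea}$ shows that the triples with $\ell>T/2$ have mass at most $Ce^{-T/2}$. We discard them.

**Step 4: making room.** Let $E$ be the event that $N\le n(1+1/B)$. By the Chernoff bound, it fails with probability at most $e^{-1/(3d)}$. On $E$, we have $N\le T/2$, and $|F|\le B+1$ at every context. Since $p$ is even, it follows that on $E$
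$$\tanh F=\int_{|\theta|\le B+1}\operatorname{sgn}(F-\theta)\,p(\theta)\,d\theta.$$
Let $m'$ consist of this truncated density, placed at $\ell=0$, together with what remains of $m$. We have $1-\tanh(B+1)\ge e^{-2B-2}$, and the assumption on $T$ ensures $C_2d\le e^{-2B-2}$. Therefore
$$\|m'\|\le\tanh(B+1)+C_2d\le1.$$

We can now define the random rule. With probability $1-\|m'\|$, use the uniform policy. Otherwise, draw $(\ell,s,\theta)$ from $|m'|/\|m'\|$, and independently draw $N$ and the predictors. If $E$ fails, use the uniform policy. If it holds, use
$$\pm\operatorname{sgn}\Big(F+\sum_{j\le\ell}s_j\xi_j'-\theta\Big),$$
with the sign of $m'$ at the drawn triple. A minus sign is implemented by negating the weights and the bias, which is valid because there are only two actions.

The rule uses $N+\ell\le T$ predictors. By (7), its expected output differs from $\tanh(B\mu)$, at every context, by at most
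$$C\big(e^{-\Lambda}+e^{-T/2}+e^{-1/(3d)}\big)\le e^{-cT/B^2},$$
where the last step uses that $T/B^2$ is large. Appendix A.3 now gives the upper bound in (c). ∎
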